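# Gradient play in stochastic games beyond strict equilibria: universality and undecidable stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict Nash equilibria (NEs) of a stochastic game are known to be asymptotically stable under gradient play with directly parameterized policies. We ask how far this extends to pure NEs that are not strict. In turn-based games with two agents, we show that a pure NE is asymptotically stable only if it is strict. With three agents, we show that no computable stability criterion exists. From any Turing machine we construct a three-agent turn-based game with two actions, a fixed number of states, and a unique NE, which is pure. For every stepsize in $(0,1]$, this NE is globally asymptotically stable if the machine runs forever, and unstable if it halts. The proof rests on a universality theorem: up to a constant factor in the stepsize, the projected Euler scheme of any polynomial vector field on a cube is reproduced exactly by gradient play in such a game, on an invariant set that attracts every initial policy exponentially fast.

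## 1 Introduction

Gradient play is the most direct way to use policy gradients in a stochastic game (SG). Every agent takes a projected gradient step on its own discounted reward. Zhang, Ren and Li [1] proved that the fixed points of this algorithm are exactly the NEs, and asked which of them are stable. They showed that every strict NE attracts nearby policies in finitely many steps. For Markov potential games (MPGs), they also showed that strict NEs are the strict local maxima of the potential and that fully mixed NEs are saddle points. They noted that other pure NEs are not covered.

Pure NEs look like the easiest remaining case. They differ from strict NEs only in that some unused action ties with the equilibrium action. One might expect a higher-order test to settle such ties, particularly when the game mixes rapidly and has no other equilibrium. We show that no such test exists.

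**Contributions.** Our examples have three agents, of whom at most one moves in each state, choosing between two actions. Every transition probability is at least $1/(2|\mathcal S|)$, so exploration plays no role.

We first prove that gradient play in these games is universal (Theorem 1). For every polynomial vector field $f$ on $[0,1]^m$, there is a game whose policy space contains a linear copy of $[0,1]^m$ on which gradient play is exactly $v\mapsto \mathrm{Proj}(v+\lambda\eta f(v))$, for a constant $\lambda>0$. Every trajectory approaches this copy exponentially fast. One game works for all stepsizes $\eta\in(0,1]$.

We then prove that stability of a pure NE is undecidable (Theorem 2). This holds for a fixed number of states and any fixed rational discount factor in $(0,1)$. It holds even under the promise that the NE is unique and is either globally asymptotically stable or unstable.

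Finally, we show that three agents are needed (Theorem 3). In a two-agent turn-based game, a pure NE is asymptotically stable if and only if it is strict. If simultaneous moves are allowed, the same equivalence holds for exponential stability.

**Comparison to other works on stability and complexity of learning dynamics:** Giannou et al. [2] extend local convergence in SGs to noisy gradients and to equilibria satisfying a variational stability or second-order condition. Theorem 2 shows that no computable strengthening of these conditions can be both necessary and sufficient. Flokas et al. [3] prove that only strict NEs are asymptotically stable under continuous-time follow-the-regularized-leader in one-shot games. They assume that equilibria are quasi-strict, which excludes the ties studied here.

The closest works are those of Andrade, Frongillo and Piliouras [4, 5], which follow Smale's construction for competing species [6]. They embed general dynamics in continuous-time replicator dynamics and deduce that reachability is undecidable. Their simulation concerns initial conditions on an invariant submanifold, and [5] leaves Turing completeness of the discrete-time algorithm, multiplicative weights, open. For gradient play, our simulation is exact in discrete time and attracts all initial conditions. Attraction is what lets us reach conclusions about stability.

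Outside game theory, stability is undecidable for saturated linear systems [7]. Korda [8] and Shevchenko, Liu and Liu [9] recently proved that Lyapunov stability and asymptotic stability are undecidable for polynomial differential equations. We need one system whose projected Euler schemes give the same answer for all stepsizes. This does not follow from a statement about flows, so we give a separate reduction.

We use several classical ideas. Detecting integers with sines, in order to reduce from Hilbert's tenth problem [10], goes back to Richardson [11]. Our three-state damping cycle resembles the cyclic competition of May and Leonard [12] and the known three-player games without a quasi-strict NE [13]. Adding small cross terms to a weak Lyapunov function is a standard technique [14].

## 2 Problem setting and preliminaries

An SG has finitely many agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i(s)$, a transition kernel $P$, rewards $r_i\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$. In state $s$, agent $i$ independently plays $a_i$ with probability $\theta_{s,a_i}$. The policy space $\mathcal X$ is thus a product of simplices. The game is *turn-based* if in every state at most one agent, called the controller, has more than one action.

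Let $V_i^\theta$ and $Q_i^\theta$ be agent $i$'s discounted value and action-value functions, and let $J_i(\theta)=\mathbb E_{s\sim\rho}V_i^\theta(s)$. Let $\overline{Q_i^\theta}(s,a_i)$ be the average of $Q_i^\theta$ over the other agents' actions, and let $d_\theta(s)=(1-\gamma)\sum_t\gamma^t\Pr^\theta(s_t=s)$. A policy is an *NE* if no agent gains by deviating alone. An NE is *strict* if every such deviation loses, and *pure* if it is deterministic.

**Assumption 1.** $d_\theta(s)>0$ for all $s$ and $\theta$.

Gradient play with stepsize $\eta>0$ iterates the Lipschitz map
$$
T_\eta(\theta)=\mathrm{Proj}_{\mathcal X}\big(\theta+\eta(\nabla_{\theta_i}J_i(\theta))_i\big),\qquad 
\frac{\partial J_i(\theta)}{\partial\theta_{s,a_i}}=\frac{d_\theta(s)\,\overline{Q_i^\theta}(s,a_i)}{1-\gamma}. \tag{1}
$$
The gradient formula is [1, Lemma 3]. We use three further facts, valid under Assumption 1.

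- **(F1)** The fixed points of $T_\eta$ are exactly the NEs [1, Theorem 1].
- **(F2)** Near a strict NE $\theta^*$, each step reduces $\max_{i,s}\|\theta_{i,s}-\theta^*_{i,s}\|_1$ by at least a fixed positive amount, or to zero [1, Theorem 2].
- **(F3)** If $\theta'$ differs from $\theta$ only in agent $i$'s policy, then $(1-\gamma)(J_i(\theta')-J_i(\theta))=\sum_{s,a_i}d_{\theta'}(s)\theta'_{s,a_i}\big(\overline{Q_i^\theta}(s,a_i)-V_i^\theta(s)\big)$ [1, Lemma 2].

**Definition 1 (Stability).** A fixed point $\theta^*$ of a map $T$ is *stable* if, for every neighborhood of $\theta^*$, all trajectories starting close enough to $\theta^*$ remain in it. Otherwise it is *unstable*. It is *asymptotically stable* if it is stable and attracts all nearby points, and *globally asymptotically stable* if it is stable and attracts all points. It is *exponentially stable* if there are $C$ and $c\in(0,1)$ such that $\|T^t\theta-\theta^*\|\le C(1-c)^t\|\theta-\theta^*\|$ for all nearby $\theta$ and all $t$.

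**Definition 2 (The class $\mathcal G_3$).** A game belongs to $\mathcal G_3$ if it is turn-based with three agents, has at most two actions per state, has uniform $\rho$, and satisfies $P(s'|s,a)\ge 1/(2|\mathcal S|)$ for all $s,a,s'$.

These games satisfy Assumption 1. If $\mathcal K$ is the set of states with two actions, labeled $0$ and $1$, we identify $\mathcal X$ with $[0,1]^{\mathcal K}$ and write $\theta_s$ for the probability of action $1$.

## 3 Gradient play for three-agent stochastic games

We begin with a family of games whose gradients have a simple form. Take a finite set $\mathcal K$, a controller $o(s)\in\{1,2,3\}$ for each $s\in\mathcal K$, a matrix $W\in\mathbb R^{\mathcal K\times\mathcal K}$, and vectors $R^1,R^2,R^3\in\mathbb R^{\mathcal K}$. For small $x\in\mathbb R^{\mathcal K}$, define $a^i,e,g\in\mathbb R^{\mathcal K}$ by
$$
a^i_s=R^i_s+\sum_{s'}W_{ss'}x_{s'}a^i_{s'},\qquad e_{s'}=1+\sum_s e_sx_sW_{ss'},\qquad g_s(x)=e_s\,a_s^{o(s)}. \tag{2}
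$$

**Lemma 1.** Let $\mathcal S=\mathcal K\cup\{\bot\}$. Suppose that $\sigma,\zeta>0$ satisfy
$$
\sigma\max_s\sum_{s'}|W_{ss'}|\le\frac{\gamma}{2|\mathcal S|},\qquad \zeta\max_{i,s}|R^i_s|\le\frac14. \tag{3}
$$
Then there is a game in $\mathcal G_3$ whose gradient play, in the coordinates $x=\sigma\theta$, is
$$
x^+=\mathrm{Proj}_{[0,\sigma]^{\mathcal K}}(x+hg(x)),\qquad h=\frac{\eta\sigma\zeta}{2(1-\gamma)|\mathcal S|}. \tag{4}
$$

*Proof.* Action $0$, and the only action at $\bot$, pay $1/2$ to everyone and lead to a uniformly random state. For action $1$, set
$$
r_i(s,1)=\tfrac12+\zeta R^i_s,\qquad P(s'|s,1)=\frac1{|\mathcal S|}+\frac{\sigma W_{ss'}}{\gamma}\quad(s'\in\mathcal K),
$$
and send the remaining probability to $\bot$. By (3), the game lies in $\mathcal G_3$ and the linear systems in (2) have unique solutions for $x\in[0,\sigma]^{\mathcal K}$.

Write $Q_i^\theta(s,1)-Q_i^\theta(s,0)=\zeta a^i_s$. Since $Q_i^\theta(s,0)=V_i^\theta(\bot)$, we have $V_i^\theta(s)-V_i^\theta(\bot)=\theta_s\zeta a^i_s$. The Bellman equation then gives the first equation in (2). The balance equation for $d_\theta$ gives the second, with $e=|\mathcal S|d_\theta$. On a two-point simplex, (1) adds $\eta d_\theta(s)\zeta a_s^{o(s)}/(2(1-\gamma))$ to $\theta_s$ and clips to $[0,1]$. This is (4). ∎

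### 3.1 Universality

Given disjoint nonempty sets $\mathcal C_1,\dots,\mathcal C_m\subset\mathcal K$, define $\iota:\mathbb R^m\to\mathbb R^{\mathcal K}$ by $(\iota v)_s=v_j$ for $s\in\mathcal C_j$, and $(\iota v)_s=0$ for all other $s$. Let $\mathcal Y=\iota([0,1]^m)$.

**Theorem 1 (Universality).** Fix $\gamma\in(0,1)$ and integers $m,D\ge1$. There are sets $\mathcal K,\mathcal C_1,\dots,\mathcal C_m$ and constants $\lambda,c\in(0,1)$ with the following property. For every polynomial map $f:\mathbb R^m\to\mathbb R^m$ of degree at most $D$ with coefficients in $[-1,1]$, there is a game in $\mathcal G_3$ on $\mathcal K\cup\{\bot\}$, with discount factor $\gamma$, such that for all $\eta\in(0,1]$:

1. $T_\eta(\iota v)=\iota\,\mathrm{Proj}_{[0,1]^m}(v+\lambda\eta f(v))$ for all $v\in[0,1]^m$;
2. $\mathrm{dist}(T_\eta^t\theta,\mathcal Y)\le 2(1-c\eta)^t\,\mathrm{dist}(\theta,\mathcal Y)$ for all $\theta\in\mathcal X$ and $t\ge0$.

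If $\gamma$ is rational, the rewards and transition probabilities are affine functions, defined over $\mathbb Q$, of the coefficients of $f$.

**Proof sketch:** A value function is linear-fractional in each individual probability. To form powers of $v_j$, we therefore keep many copies of it, one in each state of $\mathcal C_j$. The value functions of agents 1 and 2 multiply these copies. Additional copies cancel the resulting changes in $d_\theta$, so equal copies move at exactly equal speeds.

The remaining task is to make unequal copies agree. Agent 3 responds to the difference between each pair of copies, and its response pushes the two together. By itself this would produce oscillations. We damp them with a cycle of three states, one for each agent, whose probabilities are projected back onto the boundary of $\mathcal X$. The full proof is in Appendix A.

### 3.2 Stability of pure NEs

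**Theorem 2 (Undecidability).** There is an integer $S_0$ such that, for each rational $\gamma\in(0,1)$, an algorithm converts any Turing machine into a game in $\mathcal G_3$ with $S_0$ states, discount factor $\gamma$, and rational data. The game has a unique NE $\theta^*$, which is pure, and:

- if the machine does not halt, $\theta^*$ is globally asymptotically stable under $T_\eta$ for every $\eta\in(0,1]$;
- if the machine halts, $\theta^*$ is unstable under $T_\eta$ for every $\eta\in(0,1]$.

In particular, stability, asymptotic stability and global asymptotic stability of a pure NE are all undecidable, for each fixed $\eta\in(0,1]$.

**Proof sketch:** We apply Theorem 1 to a system of oscillators whose frequency ratios represent a candidate solution of a Diophantine equation. A polynomial test checks the equation and checks that the oscillators return to the real axis together, which forces the ratios to be nearly integers. The amplitude grows slowly while the test is passed and decays otherwise. An integer solution therefore gives escaping trajectories that start arbitrarily close to the equilibrium. Without a solution, every trajectory decays. The full proof is in Appendix B.

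**Remark 1.** The non-halting machines are not recursively enumerable. Hence any sufficient condition for stability that can be confirmed by a finite computation misses some globally asymptotically stable pure NE. This applies to strictness and to the conditions of [2]. By the decidability of real closed fields, it also applies to the existence of a semialgebraic Lyapunov function of any complexity for a given rational stepsize.

**Remark 2.** The interval $(0,1]$ contains the stepsize $(1-\gamma)^3/(2\sum_i|\mathcal A_i|)$ of [1, Theorem 3]. Scaling down the rewards replaces it by any prescribed bounded interval $(0,\bar\eta]$.

Theorem 2 also holds with state-independent action sets, as in [1]. Give each idle agent a second action whose only effect is to lower its own current reward by $1/4$. The probability of this action falls by at least $\eta/(16|\mathcal S|)$ per step until it is zero. After boundedly many steps, the dynamics are those of the original game.

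## 4 Gradient play for two-agent stochastic games

With two agents, (F2) has a converse.

**Theorem 3.** Let $\theta^*$ be a pure NE of a two-agent SG satisfying Assumption 1, and let $\eta>0$.

1. $\theta^*$ is exponentially stable under $T_\eta$ if and only if it is strict.
2. If the game is turn-based, $\theta^*$ is asymptotically stable under $T_\eta$ if and only if it is strict.

The proof is in Appendix C.

**Remark 3.** By (F3), strictness can be checked by solving the linear Bellman equations. Among turn-based games, asymptotic stability of a pure NE is therefore decidable in polynomial time for two agents and undecidable for three.

Theorem 1 also fails for two agents, even with simultaneous moves. For $f(v)=-v$, its two conclusions and the Lipschitz continuity of $T_\eta$ make $\theta=0$ an exponentially stable pure NE. Trajectories in $\mathcal Y\setminus\{0\}$ never reach it, so by (F2) it is not strict.

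**Remark 4.** For MPGs with the stepsize of [1, Theorem 3], asymptotic stability implies strictness for any number of agents. The potential increases at every non-stationary step, so an asymptotically stable NE is a strict local maximum. It is then strict by [1, Theorem 4]. Conflicting interests are thus essential to Theorem 2.

## 5 Conclusion and Discussion

The strictness hypothesis in the local convergence theorem of [1] is exact for pure NEs of two-agent turn-based games. With three agents it is no longer necessary, and no computable condition can replace it. The reason is that gradient play can reproduce arbitrary polynomial dynamics on a globally attracting set.

Our equilibria have ties, as (F2) requires of any unstable pure NE. We assume exact gradients, and we have not tried to make $S_0$ small. We do not know whether asymptotic stability is decidable for two agents with simultaneous moves, or whether global convergence to a strict NE is decidable.

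## Appendix A: Proof of Theorem 1

### A.1 The construction

Let $F:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $D$. We define the data in (2). Later, $F$ will be a rescaling of $f$.

**Copy states.** For each monomial $M$ of degree between $1$ and $D$, fix an index $j(M)$ such that $v_{j(M)}$ divides $M$. For $i\in\{1,2\}$, put two states $(M,i,0)$ and $(M,i,1)$ in $\mathcal C_{j(M)}$, both controlled by agent $3-i$. Add two *balancing states* to each $\mathcal C_j$, one controlled by agent 1 and one by agent 2.

Assign polynomials $q^1_s,q^2_s$ to every copy state $s$. First set
$$
q_s^{o(s)}=F_j\quad(s\in\mathcal C_j),\qquad q^i_{(M,i,0)}=0,\qquad q^i_{(M,i,1)}=M/v_{j(M)}.
$$
For each $j$ and $i\in\{1,2\}$, this leaves $q_s^i$ undefined at exactly one $s\in\mathcal C_j$, namely the balancing state controlled by $3-i$. Choose it so that
$$
\sum_{s\in\mathcal C_j}q^i_s=0. \tag{5}
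$$
Let $[M]q$ denote the coefficient of $M$ in $q$. For a copy state $s$ and $i\in\{1,2\}$, set
$$
W^0_{s,(M,i,1)}=[M]q^i_s,\qquad W^0_{s,(M,i,0)}=-[M]q^i_s,\qquad R^i_s=q^i_s(0),\qquad R^3_s=1.
$$
All other entries of $W^0$ are zero.

**Auxiliary states.** For each ordered pair $p=(s,s')$ of distinct states in the same class $\mathcal C_j$, add states $(p,1),(p,2),(p,3)$. Agent $i$ controls $(p,i)$. Set $R^{i'}_{(p,i)}=1$ for $i'\ne i$, and $R^i_{(p,i)}=0$. Write $u_{p,i}=x_{(p,i)}$, and define a matrix $G$ by
$$
\begin{aligned}
(Gx)_{(p,1)}&=u_{p,3}-2u_{p,2},\\
(Gx)_{(p,2)}&=u_{p,1}-2u_{p,3},\\
(Gx)_{(p,3)}&=u_{p,2}-2u_{p,1}+x_s-x_{s'},\\
(Gx)_s&=\sum_{s'\in\mathcal C_j\setminus\{s\}}\big(u_{(s',s),3}-u_{(s,s'),3}\big)\qquad(s\in\mathcal C_j).
\end{aligned} \tag{6}
$$
Let $\mathcal K$ consist of all copy and auxiliary states, and let $W=W^0+G$. The set $\mathcal K$ depends only on $m$ and $D$. The data $W,R^i$ are affine in the coefficients of $F$.

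**Lemma 2.** If $\sigma$ satisfies (3), then $g(\iota v)=\iota F(v)$ for all $v\in[0,\sigma]^m$. If $F=0$, the Jacobian of $g$ at $0$ is $G$.

*Proof.* Let $x=\iota v$. The auxiliary coordinates vanish, and $G$ has no entries between copy states. So the equations (2) at copy states form a closed system with matrix $W^0$, which has a unique solution by (3). We claim that this solution is
$$
a^1_s=q^1_s(v),\qquad a^2_s=q^2_s(v),\qquad a^3_s=1,\qquad e_s=1.
$$
With these values,
$$
\sum_{s'}W^0_{ss'}x_{s'}a^i_{s'}=\sum_{i'=1}^2\sum_M\big([M]q^{i'}_s\big)\,v_{j(M)}\big(a^i_{(M,i',1)}-a^i_{(M,i',0)}\big).
$$
The last difference is $M/v_{j(M)}$ if $i=i'$. It is $F_{j(M)}-F_{j(M)}=0$ if $i=3-i'$, and $1-1=0$ if $i=3$. The sum is therefore $q^i_s(v)-q^i_s(0)$ for $i\le2$, and zero for $i=3$, as required. By (5), the rows of $W^0$ in each class sum to zero. Hence $\sum_sx_sW^0_{ss'}=0$, which verifies $e_{s'}=1$.

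It follows that $g_s=F_j(v)$ on $\mathcal C_j$. At the auxiliary states, $a^1_{(p,1)}=a^2_{(p,2)}=0$ and $a^3_{(p,3)}=x_sa^3_s-x_{s'}a^3_{s'}=0$. This proves the first claim.

Now let $F=0$. Then $R_s^{o(s)}=0$ for all $s\in\mathcal K$, so the Jacobian at $0$ has entries $W_{ss'}R^{o(s)}_{s'}$. If $W^0_{ss'}\ne0$, then $s'=(M,3-o(s),\cdot)$, because $q_s^{o(s)}=0$. This state is controlled by $o(s)$, so $R^{o(s)}_{s'}=0$. If $G_{ss'}\ne0$, inspection of (6) gives $R^{o(s)}_{s'}=1$. ∎

### A.2 Synchronization

Let $\mathcal D=\iota(\mathbb R^m)$ and $N(x)=\mathrm{dist}(x,\mathcal D)$. By (6), $G$ vanishes on $\mathcal D$ and its range is orthogonal to $\mathcal D$. In this subsection, constants depend only on the class sizes.

**Lemma 3.** There are $\epsilon,h_0,c_1\in(0,1)$ with the following property. Let $\sigma>0$, and suppose that
$$
\mathrm{dist}(g(x)-Gx,\mathcal D)\le\epsilon N(x)\qquad\text{for all }x\in[0,\sigma]^{\mathcal K}. \tag{7}
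$$
Then for $0<h\le h_0$, every trajectory of (4) satisfies $N(x^{(t)})^3\le2(1-c_1h)^tN(x^{(0)})^3$.

*Proof.* For $p=(s,s')$, let $\xi_p=\max\{x_s-x_{s'},0\}$ and let $n_p$ be the size of the class containing $s$. Then
$$
N^2=\sum_p\frac{\xi_p^2}{n_p}+\sum_{p,i}u_{p,i}^2.
$$
We drop the subscript $p$ inside sums over pairs. Define
$$
\begin{aligned}
B_1&=\sum(u_3^2u_1+u_1^2u_2),& B_2&=\sum\xi^2u_3,& B_3&=\sum u_2^2u_3,\\
S_1&=\sum(u_3^3+u_1^3),& S_2&=\sum\xi^3,& S_3&=\sum u_2^3,
\end{aligned}
$$
and $\Pi=\sum(u_1u_2+u_2u_3+u_3u_1)$. For a small constant $\kappa>0$, put
$$
L=N^3-\kappa B_1-\kappa^2B_2-\kappa^3B_3.
$$
This function is defined on all of $\mathbb R^{\mathcal K}$. It is invariant under translation by $\mathcal D$, positively homogeneous of degree three, and has a locally Lipschitz gradient. For small $\kappa$, we have $N^3/2\le L\le N^3$ on the nonnegative orthant.

**Step 1: the derivative along $Gx$.** Let $x\ge0$, and use a dot for the derivative in the direction $Gx$. The terms $u_3(x_s-x_{s'})$ cancel in $x^\top Gx$, leaving $-\Pi$. Since $Gx\perp\mathcal D$, the derivative of $N^3$ is $-3N\Pi$. Also,
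$$
\begin{aligned}
\dot B_1&=\sum\big[u_3^2(u_3-2u_2)+u_1^2(u_1-2u_3)+2u_3u_1\dot u_3+2u_1u_2\dot u_1\big]\ \ge\ S_1-CN\Pi,\\
\dot B_2&=\sum\big[\xi^2(\xi+u_2-2u_1)+2\xi u_3(\dot x_s-\dot x_{s'})\big]\ \ge\ \tfrac12S_2-CS_1,\\
\dot B_3&=\sum\big[u_2^2(u_2-2u_1+x_s-x_{s'})+2u_2u_3\dot u_2\big]\ \ge\ \tfrac12S_3-CS_2-CN\Pi.
\end{aligned}
$$
Here we used $\|Gx\|\le CN$ and Young's inequality. In the second line, $\dot x_s$ and $\dot x_{s'}$ involve only the variables $u_{p',3}$. In the third, $x_s-x_{s'}\ge-\xi_{(s',s)}$. For small $\kappa$, it follows that
$$
\dot L\le-(3-2C\kappa)N\Pi-\kappa(1-C\kappa)S_1-\kappa^2(\tfrac12-C\kappa)S_2-\tfrac12\kappa^3S_3\le-2c_1N^3
$$
for some $c_1\in(0,1)$ depending on $\kappa$.

**Step 2: the unprojected step.** Let $y=x+hg(x)$. By (7), translation invariance and Taylor's formula,
$$
L(y)\le L(x)-(2c_1-C\epsilon-Ch)\,hN(x)^3.
$$

**Step 3: the projection.** We project $y$ in three stages.

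First raise the negative auxiliary coordinates to zero. By (7), each has size at most $ChN(x)$. This stage does not increase $N$. Every term of $B_1,B_2,B_3$ has the form $\alpha^2\beta$, and it can decrease only if $\alpha<0<\beta$. So $L$ increases by at most $Ch^2N(x)^3$.

Next clip the copy coordinates to $[0,\sigma]$. Clipping is monotone and 1-Lipschitz, so no $\xi_p$ increases. As a function of the nonnegative variables $(\xi,u)$, the function $L$ satisfies
$$
\partial L/\partial\xi_p=\xi_p\,(3N/n_p-2\kappa^2u_{p,3})\ge0
$$
for small $\kappa$. Hence $L$ does not increase.

Finally lower the auxiliary coordinates that exceed $\sigma$. For small $h_0$, all coordinates lie in $[0,2\sigma]$ during this stage, so $N\le C\sigma$. At a coordinate $u\ge\sigma$ we have $\partial L/\partial u\ge3N\sigma-C\kappa N^2\ge0$ for small $\kappa$. Again $L$ does not increase.

Fix $\kappa$ as required above, and then take $\epsilon$ and $h_0$ small. We obtain $L(x^+)\le L(x)-c_1hN(x)^3\le(1-c_1h)L(x)$, which proves the lemma. ∎

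### A.3 Proof of Theorem 1

The map $g$ is smooth jointly in $x$ and the coefficients of $F$ near $(0,0)$. By Lemma 2, we can choose a rational $\sigma\in(0,1)$ with the following property. Whenever all coefficients of $F$ lie in $[-\sigma,\sigma]$, the first condition in (3) holds, and the Jacobian of $g$ is within $\epsilon$ of $G$ in operator norm on $[0,\sigma]^{\mathcal K}$. Next choose a rational $\zeta>0$ so that the second condition in (3) holds for all these $F$, and so that $h\le h_0$ when $\eta=1$.

Take $F(v)=\sigma^{D+1}f(v/\sigma)$, whose coefficients lie in $[-\sigma,\sigma]$, and apply Lemma 1. Lemma 2 gives conclusion 1 with $\lambda=\sigma^Dh/\eta$, which depends on neither $\eta$ nor $f$.

For $x\in[0,\sigma]^{\mathcal K}$, the orthogonal projection $\bar x$ of $x$ onto $\mathcal D$ lies in $\sigma\mathcal Y$. Since $g(\bar x)\in\mathcal D$ and $G\bar x=0$, the bound on the Jacobian gives (7). Lemma 3 now gives conclusion 2. The final assertion of the theorem follows from the explicit formulas. ∎

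## Appendix B: Proof of Theorem 2

Let $\mathbb N=\{0,1,2,\dots\}$. We use the Davis–Putnam–Robinson–Matiyasevich theorem [10] in the following form. There are integers $k,d\ge1$ and an algorithm that converts a Turing machine into a polynomial $U\in\mathbb Z[y_1,\dots,y_k]$ of degree at most $d$, such that the machine halts if and only if $U$ has a zero in $\mathbb N^k$.

### B.1 A polynomial system

Let $H$ be one plus the sum of the absolute values of the coefficients of $U$. Put $b=4d+7$ and $\nu=2b+4$. For $z=(z_0,\dots,z_k)\in\mathbb C^{k+1}$ and $w\ge0$, define $I_j=|z_j|^2$, $E=\sum_{j=0}^kI_j$, and
$$
\begin{aligned}
\Gamma(z)&=E\Big(\big[I_0^d\,U(I_1/I_0,\dots,I_k/I_0)\big]^2+\sum_{j=1}^k(\operatorname{Im}z_j)^2\Big)-(\operatorname{Im}z_0)^2,\\
\mu&=E^{7\nu}(I_0-2E^2)-E^{6\nu}w,\\
Z_j&=(\mu+\mathrm i\,E^{5\nu}I_j)\,z_j .
\end{aligned}
$$
These are polynomials in $w$ and the real coordinates of $z$.

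To put the equilibrium at a vertex of a cube, identify $\mathbb C^{k+1}$ with $\mathbb R^{2k+2}$ and write $z=\alpha-\beta$ with $\alpha,\beta\ge0$. Using $l$ to index real coordinates, define a vector field $F_U$ in the variables $v=(\alpha,\beta,w)$ by
$$
(F_U)_{\alpha_l}=\tfrac12Z_l+E^2-\alpha_l\beta_l,\qquad (F_U)_{\beta_l}=-\tfrac12Z_l+E^2-\alpha_l\beta_l,\qquad (F_U)_w=\Gamma(z)-w.
$$
Its dimension is $m=4k+5$, and its degree is bounded in terms of $d$. Let
$$
\Psi_h(v)=\mathrm{Proj}_{[0,\delta]^m}(v+hF_U(v)),\qquad \delta=c_0/H.
$$

**Proposition 1.** There is a rational $c_0>0$, depending only on $k$ and $d$, such that the following holds for all $h\in(0,1]$. The origin is the only fixed point of $\Psi_h$. It is globally asymptotically stable if $U$ has no zero in $\mathbb N^k$, and unstable otherwise.

In B.1 and B.2, constants depend only on $k$ and $d$. We work in the ball $E\le(2k+2)\delta^2$, which contains all values of $\alpha-\beta$. By taking $c_0$ small, we may assume that $E$ is smaller than any given constant, that $E\le\delta$, and that $H^2E\le1$. On this ball, with $w\in[0,\delta]$,
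$$
|\Gamma|\le E,\qquad\|\nabla\Gamma\|\le1,\qquad|\mu|\le E^{6\nu},\qquad\|Z\|\le E^2. \tag{8}
$$

**Lemma 4 (Effect of projection).** In a step of $\Psi_h$, we have $w^+=\max\{(1-h)w+h\Gamma(z),0\}$. Moreover, with $\tilde z=z+hZ$,
$$
\ell:=\|\tilde z\|^2-\|z^+\|^2\ \ge\ \delta\,\|\tilde z-z^+\|,
$$
and $z^+=\tilde z$ whenever $\|\tilde z\|<\delta/2$.

*Proof.* The first claim follows from $\Gamma\le\delta$. By (8), the unprojected value $\alpha_l(1-h\beta_l)+h(E^2+Z_l/2)$ of $\alpha_l$ is nonnegative. Suppose it exceeds $\delta$. Then $\alpha_l\beta_l\le2E^2$ and $\alpha_l\ge\delta-2E^2$. Since $E^2=O(\delta^4)$, the updated $\beta_l$ is at most $\delta/2$. So the projection lowers $\tilde z_l$ to a value $z_l^+\ge\delta/2$, and $\tilde z_l^2-(z_l^+)^2\ge\delta|\tilde z_l-z_l^+|$. The case of $\beta_l$ is symmetric. Summing over $l$ proves the lemma. ∎

Write $E_t,\mu_t,w_t,\ell_t$ for the values along a trajectory. Expanding $\|\tilde z\|^2$ gives
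$$
E_{t+1}=E_t+2h\mu_tE_t+O(hE_t^{10\nu})-\ell_t, \tag{9}
$$
and hence
$$
E_{t+1}\le E_t+hE_t^{7\nu}-2hE_t^{6\nu+1}w_t-\ell_t. \tag{10}
$$

We compare trajectories with the rotation $\phi_\tau(z)=(e^{\mathrm i\tau I_j}z_j)_j$. Given $E_0>0$, set
$$
\bar t=\lceil7E_0^{-5\nu-2}/h\rceil,\qquad\tau_t=t\,hE_0^{5\nu}.
$$
We say that the trajectory *stalls* if $E_t>E_0-E_0^{3\nu}$ for all $t\le\bar t$.

**Lemma 5 (Tracking).** For $t\le\bar t$, we have $E_t\le2E_0$. If the trajectory stalls, then for $t\le\bar t$,
$$
E_t=E_0+O(E_0^{2\nu-2}),\qquad I_j^{(t)}=I_j^{(0)}+O(E_0^{\nu-2}),\qquad\|z^{(t)}-\phi_{\tau_t}(z^{(0)})\|=O(E_0^{\nu-4}).
$$

*Proof.* We have $h\bar t\le8E_0^{-5\nu-2}$. Induction using (10) gives $E_t\le2E_0$ and
$$
E_t\le E_0+CE_0^{2\nu-2}-\sum_{t'<t}\big(2hE_{t'}^{6\nu+1}w_{t'}+\ell_{t'}\big). \tag{11}
$$
Suppose the trajectory stalls. Then (11) gives the first estimate and $\sum_{t<\bar t}\ell_t=O(E_0^{2\nu-2})$. By Lemma 4 and $\delta\ge E_0$, the projections displace $z$ by $O(E_0^{2\nu-3})$ in total.

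Each unprojected step changes $I_j$ by $O(hE_0^{6\nu})$. Summing gives the second estimate. Consequently $E_t^{5\nu}I_j^{(t)}=E_0^{5\nu}I_j^{(0)}+O(E_0^{6\nu-2})$, and so
$$
\tilde z_j^{(t)}=\exp\big(\mathrm i\,hE_0^{5\nu}I_j^{(0)}\big)\,z_j^{(t)}+O(hE_0^{6\nu-2}).
$$
The multiplier has modulus one. Adding these errors and the projection displacements gives the third estimate. ∎

**Uniqueness of the fixed point.** A fixed point with $z\ne0$ stalls. Choose $j$ with $I_j\ge E/(k+1)$. At time $\pi/I_j\le7E^{-2}$, the rotation has moved $z_j$ by $2\sqrt{I_j}$. Some $\tau_t$ with $t\le\bar t$ is within $E^{5\nu}$ of this time, which contradicts Lemma 5. So $z=0$ at a fixed point. Then $w^+=(1-h)w$ and $\alpha_l^+=\alpha_l-h\alpha_l^2$, which force $v=0$. Conversely, $F_U(0)=0$.

### B.2 Stability when there is no solution

**Lemma 6 (Integrality test).** Suppose that $U$ has no zero in $\mathbb N^k$, that $z\ne0$, and that $I_0\ge E^2$. Then $\Gamma(\phi_{\tau^*}(z))\ge4E^b$ for some $\tau^*\in[0,2\pi E^{-2}]$.

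*Proof.* This interval contains two times, $\pi/I_0$ apart, at which the zeroth coordinate of $\phi_\tau(z)$ is real. For $j\ge1$, let $y_j=I_j/I_0\le1/E$, and let $\chi=\max_j\mathrm{dist}(y_j,\mathbb Z)$.

Suppose first that $\chi\le E^{d+1}$, and let $y'\in\mathbb N^k$ be a nearest integer point to $y$. Then
$$
|U(y)-U(y')|\le dH(2/E)^{d-1}\chi\le\tfrac12.
$$
Since $|U(y')|\ge1$, we get $|U(y)|\ge1/2$. At either of the two times, $\Gamma\ge E^{4d+1}/4\ge4E^b$.

Otherwise, choose $j$ with $\mathrm{dist}(y_j,\mathbb Z)=\chi>E^{d+1}$. Then $y_j\ge\chi$, so $I_j\ge E^2\chi$. At the two times, the $j$th coordinate has arguments $\psi$ and $\psi+\pi y_j$ for some $\psi$, and
$$
|\sin\psi|+|\sin(\psi+\pi y_j)|\ge|\sin\pi y_j|\ge2\chi.
$$
At one of these times, therefore, $\Gamma\ge E\cdot E^2\chi^3\ge E^{3d+6}\ge4E^b$. ∎

Assume that $U$ has no zero in $\mathbb N^k$. We claim that no trajectory with $E_0>0$ stalls. Suppose one does.

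*Case 1: $I_0^{(0)}<E_0^2$.* By Lemma 5, $I_0^{(t)}-2E_t^2\le-E_0^2/2$, and so $\mu_t\le-cE_0^{7\nu+2}$ for $t\le\bar t$. Summing (9) gives $E_{\bar t}\le E_0-c'E_0^{2\nu+1}$. This contradicts stalling.

*Case 2: $I_0^{(0)}\ge E_0^2$.* Take $\tau^*$ from Lemma 6, and let $\mathcal W$ be the set of integers $t$ with $\tau_t\in[\tau^*,\tau^*+E_0^b]$. These are consecutive integers smaller than $\bar t$, and $h|\mathcal W|\ge E_0^{b-5\nu}/2$. The rotation has speed at most one. So Lemma 5 gives $\|z^{(t)}-\phi_{\tau^*}(z^{(0)})\|\le2E_0^b$ for $t\in\mathcal W$, and (8) gives $\Gamma(z^{(t)})\ge2E_0^b$.

Summing $w_{t+1}-w_t\ge h(\Gamma(z^{(t)})-w_t)$ over $\mathcal W$, we obtain
$$
h\sum_{t\in\mathcal W}w_t\ \ge\ E_0^{2b-5\nu}-\delta\ \ge\ \tfrac12E_0^{2b-5\nu}.
$$
Since $\nu+2b+1=2\nu-3$, inequality (11) yields
$$
E_{\bar t}\le E_0+CE_0^{2\nu-2}-cE_0^{2\nu-3}.
$$
This again contradicts stalling.

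Thus, from any point with value $E>0$, the trajectory reaches a value at most $E-E^{3\nu}$ without first exceeding $2E$. A trajectory with $z=0$ keeps $z=0$. Repeating this argument shows that
$$
\sup_tE_t\le2E_0,\qquad E_t\to0.
$$
It remains to control $w$ and $\beta_l':=\min\{\alpha_l,\beta_l\}$. By (8),
$$
w^+\le(1-h)w+hE,\qquad(\beta_l')^+\le\beta_l'-h(\beta_l')^2+2hE^2.
$$
The right-hand sides are nondecreasing in $w$ and in $\beta_l'\in[0,1/2]$, respectively. Hence each of these quantities stays below the larger of its initial value and $3E_0$, and tends to zero. Since $\alpha_l,\beta_l\le\beta_l'+|z_l|$, the origin is globally asymptotically stable.

### B.3 Instability when there is a solution

Let $U(y^*)=0$ with $y^*\in\mathbb N^k$. Put $y_0^*=1$ and $\chi=1/\sum_{j=0}^ky_j^*$. For small $\varepsilon>0$, start from
$$
z_j^{(0)}=\sqrt{\varepsilon y_j^*},\qquad\alpha=z^{(0)},\qquad\beta=0,\qquad w=0.
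$$
Constants may now depend on $U$ and $y^*$, but not on $\varepsilon$. We show that there is $\bar E>0$, independent of $\varepsilon$, such that
$$
\mu_t\ge\tfrac\chi2E_t^{7\nu+1}\qquad\text{as long as }E_0,\dots,E_t\le\bar E. \tag{12}
$$
For small $\bar E$, Lemma 4 shows that projection does not affect $z$ during these steps. Coordinates with $y_j^*=0$ remain zero. For the others,
$$
z_j^+=(1+h\mu)(1+\mathrm i\omega_j)z_j,\qquad\omega_j=\frac{hE^{5\nu}I_j}{1+h\mu}.
$$

Assume that (12) holds at all times $t'<t$. Then $E_{t'+1}-E_{t'}\ge\chi hE_{t'}^{7\nu+2}$. For every exponent $a\ge7\nu+2$, it follows that
$$
\sum_{t'<t}hE_{t'}^{a}\le\chi^{-1}E_t^{a-7\nu-1}. \tag{13}
$$
This bound and the estimates below also hold at every earlier time.

Each step multiplies $I_j/I_0$ by $(1+\omega_j^2)/(1+\omega_0^2)=\exp(O(hE^{10\nu+2}))$. By (13),
$$
I_j^{(t)}/I_0^{(t)}=y_j^*+O(E_t^{3\nu+1}). \tag{14}
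$$
Let $\psi_j$ be the accumulated argument of $z_j$, starting from zero. By (14), each step changes $\psi_j-y_j^*\psi_0$ by
$$
\arctan\omega_j-y_j^*\arctan\omega_0=O(hE^{8\nu+2}).
$$
By (13), $\psi_j-y_j^*\psi_0=O(E_t^{\nu+1})$ at time $t$. Since $y_j^*$ is an integer, $|\sin(y_j^*\psi_0)|\le y_j^*|\sin\psi_0|$. Therefore
$$
|\operatorname{Im}z_j^{(t)}|\le C|\operatorname{Im}z_0^{(t)}|+O(E_t^{\nu+1}).
$$
Together with (14) and $U(y^*)=0$, this gives, for small $\bar E$,
$$
\Gamma(z^{(t)})\le(CE_t-1)(\operatorname{Im}z_0^{(t)})^2+O(E_t^{2\nu+3})\le E_t^{\nu+2}.
$$
Because $w_0=0$ and $E$ has been increasing, Lemma 4 gives $w_t\le E_t^{\nu+2}$. Also, (14) gives $I_0^{(t)}=\chi E_t+O(E_t^2)$. Hence $\mu_t\ge E_t^{7\nu}(\chi E_t-CE_t^2)$, which proves (12) at time $t$ for small $\bar E$.

Thus $E_t$ increases by at least $\chi hE_0^{7\nu+2}$ per step until it exceeds $\bar E$. Since $\varepsilon$ is arbitrary, the origin is unstable. This completes the proof of Proposition 1. ∎

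### B.4 Proof of Theorem 2

Given a machine, compute $U$ and set $f(v)=F_U(\delta v)/(\delta\Lambda)$, where $\Lambda\ge1$ is an integer large enough that all coefficients of $f$ lie in $[-1,1]$. Apply Theorem 1. The dimension and the degree bound do not depend on the machine. Hence neither do the number of states and the rational constants $c_0,\sigma,\zeta$, and the game is computable from the machine.

On $\mathcal Y$, the map $T_\eta$ is linearly conjugate to $\Psi_h$ with $h=\lambda\eta/\Lambda\in(0,1]$. By conclusion 2 of Theorem 1, all fixed points lie in $\mathcal Y$. Proposition 1 and (F1) show that the pure policy $\theta^*=0$ is the unique NE. If the machine halts, $\theta^*$ is unstable within $\mathcal Y$, and hence in $\mathcal X$.

Suppose the machine does not halt. Then $\theta^*$ is globally asymptotically stable within $\mathcal Y$. Since $\mathcal Y$ is compact, $T_\eta^t\to\theta^*$ uniformly on $\mathcal Y$. Given $\varepsilon>0$, choose $t_0$ so that $T_\eta^{t_0}(\mathcal Y)$ lies within $\varepsilon/2$ of $\theta^*$. By continuity, $T_\eta^{t_0}$ maps a neighborhood of $\mathcal Y$ to within $\varepsilon$ of $\theta^*$. By conclusion 2 of Theorem 1, all trajectories remain in this neighborhood after a common time $t_1$.

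So $T_\eta^t(\mathcal X)$ lies within $\varepsilon$ of $\theta^*$ for all $t\ge t_0+t_1$. This proves global attraction. Continuity of the first $t_0+t_1$ iterates at $\theta^*$ then gives stability. ∎

## Appendix C: Proof of Theorem 3

Strict NEs are exponentially stable by (F2). Let $\theta^*$ be a pure NE that is not strict, with actions $a_i^*(s)$. Put
$$
\hat g^i_{s,a}(\theta)=\frac{\partial J_i(\theta)}{\partial\theta_{s,a}}-\frac{\partial J_i(\theta)}{\partial\theta_{s,a_i^*(s)}}.
$$
These numbers are nonpositive at $\theta^*$. Let $\mathcal T_i$ be the set of *tied* pairs $(s,a)$, those with $a\ne a_i^*(s)$ and $\hat g^i_{s,a}(\theta^*)=0$. By (F3), $\mathcal T_1$ and $\mathcal T_2$ are not both empty.

Consider the face of $\mathcal X$ on which only equilibrium actions and tied actions are used. Near $\theta^*$, this face is invariant under $T_\eta$. Indeed, projection onto one simplex has the form $\theta^+_{s,a}=\max\{\theta_{s,a}+\eta\hat g^i_{s,a}-\tau,0\}$ for a threshold $\tau$. As $\theta\to\theta^*$, we have $\tau=\theta_{s,a_i^*(s)}-\theta^+_{s,a_i^*(s)}\to0$. So an action with $\hat g^i_{s,a}(\theta^*)<0$ keeps probability zero.

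Use the probabilities $x\in\mathbb R_+^{\mathcal T_1}$ and $y\in\mathbb R_+^{\mathcal T_2}$ of the tied actions as coordinates on this face. If $y=0$, agent 1's use of tied actions leaves its value function unchanged. Thus $\hat g^1(x,0)=0$ on $\mathcal T_1$, and likewise $\hat g^2(0,y)=0$ on $\mathcal T_2$. On the tied pairs, therefore,
$$
\hat g^1=Ay+O(\|x\|^2+\|y\|^2),\qquad\hat g^2=Bx+O(\|x\|^2+\|y\|^2) \tag{15}
$$
for some matrices $A$ and $B$.

**Case 1: there is no nonzero $\hat y\ge0$ with $A\hat y\le0$, and no nonzero $\hat x\ge0$ with $B\hat x\le0$.** In this case both $\mathcal T_1$ and $\mathcal T_2$ are nonempty. By the minimax theorem, there are $p,q\ge0$ such that all entries of $A^\top p$ and $B^\top q$ are positive.

Let $\Delta$ be the direction in policy space that moves masses $(p,q)$ from the equilibrium actions to the tied actions. It is a feasible direction at every policy near $\theta^*$. For $\theta$ on the face and near $\theta^*$, the variational inequality for the projection and (15) give
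$$
\langle T_\eta\theta-\theta,\Delta\rangle\ \ge\ \eta\,(p^\top\hat g^1+q^\top\hat g^2)\ \ge\ c\eta\,\|\theta-\theta^*\|.
$$
Starting from $\theta^*+\varepsilon\Delta$, the positive quantity $\langle\theta-\theta^*,\Delta\rangle$ thus grows geometrically until the trajectory leaves a fixed neighborhood of $\theta^*$. So $\theta^*$ is unstable.

**Case 2: after possibly exchanging the agents, $A\hat y\le0$ for some nonzero $\hat y\ge0$.** This includes the case where $\mathcal T_1$ is empty. Let $\theta^\varepsilon$ have coordinates $(0,\varepsilon\hat y)$. At this policy, $\hat g^2$ vanishes on $\mathcal T_2$ and $\hat g^1\le O(\varepsilon^2)$ on $\mathcal T_1$. Both are negative on the other non-equilibrium actions. The gradient is therefore within $O(\varepsilon^2)$ of the normal cone of $\mathcal X$ at $\theta^\varepsilon$, and $\|T_\eta\theta^\varepsilon-\theta^\varepsilon\|=O(\varepsilon^2)$.

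By Lipschitz continuity, $\|T_\eta^t\theta^\varepsilon-\theta^\varepsilon\|=O(\varepsilon^2)$ for each fixed $t$. Since $\|\theta^\varepsilon-\theta^*\|$ is of order $\varepsilon$, this rules out exponential stability and proves part 1.

For part 2, suppose the game is turn-based. We show that in Case 2 the NE $\theta^*$ is not isolated. Let $a^*(s)$ be the controller's equilibrium action, $P_*$ the transition matrix under $\theta^*$, and $V^*=V_1^{\theta^*}$. For $V\in\mathbb R^{\mathcal S}$, define
$$
\alpha_V(s,a)=r_1(s,a)-r_1(s,a^*(s))+\gamma\sum_{s'}\big(P(s'|s,a)-P(s'|s,a^*(s))\big)V(s').
$$
Agent 1's value function at the policy $(0,y)$ is the unique solution $V$ of
$$
(I-\gamma P_*)(V-V^*)=\sum_{(s,a)\in\mathcal T_2}y_{s,a}\,\alpha_V(s,a)\,\mathbf 1_s, \tag{16}
$$
where $\mathbf 1_s$ is the unit vector at $s$. Its derivative at $y=0$ in the direction $\hat y$ is
$$
\hat V=(I-\gamma P_*)^{-1}\sum_{(s,a)\in\mathcal T_2}\hat y_{s,a}\,\alpha_{V^*}(s,a)\,\mathbf 1_s.
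$$
Agent 2 is best responding at every policy $(0,y)$. So for small $y$, this policy is an NE whenever $\alpha_V\le0$ on $\mathcal T_1$.

If $\alpha_{V^*}(s,a)=0$ for some $(s,a)\in\mathcal T_2$, put a small mass on this pair alone. Then $V=V^*$ solves (16), and the policy is an NE.

Otherwise, for small $\varepsilon>0$, set
$$
y_{s,a}=\varepsilon\,\hat y_{s,a}\,\frac{\alpha_{V^*}(s,a)}{\alpha_{V^*+\varepsilon\hat V}(s,a)}.
$$
This vector is nonnegative, nonzero and of order $\varepsilon$, and $V=V^*+\varepsilon\hat V$ solves (16) exactly. For $(s,a)\in\mathcal T_1$, the function $\alpha_V(s,a)$ is affine in $V$ and vanishes at $V^*$. Hence its value at $V^*+\varepsilon\hat V$ is a positive multiple of $(A\hat y)_{s,a}\le0$. Again the policy is an NE.

By (F1), other fixed points of $T_\eta$ accumulate at $\theta^*$, so $\theta^*$ is not asymptotically stable. ∎
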